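\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbf 1}
\title{Transfer learning in the proportional limit without replicas:\\
the free energy of Gaussian-equivalent one-hidden-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ingrosso, Pacelli, Rotondo and Gerace obtained the free energy of transfer
learning in one-hidden-layer Bayesian networks whose width is proportional to
the number of examples. They approximate the hidden features by centred
Gaussian vectors and then use replicas. We give a short, replica-free proof of
their formula for this Gaussian-equivalent model, which is the network itself
when the activation is linear. The proof covers odd activations, every finite
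source--target coupling, all fixed positive temperatures, and arbitrary data
whose squared labels and kernel diagonals are bounded on average. After a
rotation, source training changes only one hidden unit, and what remains is
least squares on a sphere. An example with the erf activation shows that the
Gaussian approximation cannot in general be removed from the statement.
\end{abstract}

\section{Introduction}

In transfer learning (TL), a network trained on a \emph{source task} lends its
hidden layer to a network that must learn a \emph{target task}. Ingrosso,
Pacelli, Rotondo and Gerace~\cite{IPRG} describe this by a Franz--Parisi
potential~\cite{FP} at fixed data. Their main result is a formula for the
quenched free energy in the proportional limit, in which the two tasks interact
through a renormalized source--target kernel.

Their derivation first replaces the features by Gaussian vectors. It then
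introduces $n$ replicas and conjugate order parameters, assumes replica
symmetry, inverts the resulting block matrices and continues to $n=0$. This
leaves two questions: (i) \emph{is the formula the true free energy of the
Gaussian model, and is there a direct reason for it?} (ii) \emph{is the
Gaussian replacement always exact in the limit?}

Kernel renormalization was introduced for linear networks in~\cite{LS} and
extended to non-linear ones by a Gaussian equivalence in~\cite{Pacelli}. For
linear networks and a single task it follows from exact
representations~\cite{HZ,Bassetti}, whose view of the order parameters as
Wishart variables we borrow. With two tasks one must average a logarithm over
the source posterior. Both \cite{IPRG} and the related theory of continual
learning~\cite{Shan} rely on replicas, and we know of no earlier proof of the
transfer formula.

In this paper we answer (i) positively. A rotation reduces the problem to random
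least squares on a sphere, whose isotropic version is studied in~\cite{FT}. We
solve it by combining three known ideas, each proved here in the form needed.
They are a Lagrange multiplier for the spherical
constraint~\cite{KTJ,GM,FW}, Gaussian integration by parts for the
Marchenko--Pastur equation~\cite{MP,PS}, and the comparison of quenched with
annealed spherical integrals, familiar from large deviations of extreme
eigenvalues~\cite{GH,Maillard,HM}. The last idea lets Markov's inequality
replace any theorem on the edge of the spectrum. The answer to (ii) is negative,
because of the condensation of hidden units described in~\cite{TwoFluid}. We
give a short rigorous example.

\section{Single-instance Franz--Parisi potential without replicas}

Both networks have the form
$\phi(x)=N^{-1/2}\sum_{k\le N}v_k\,\sigma(w_k\cdot x/\sqrt{N_0})$ with $\sigma$
odd, like the erf used in~\cite{IPRG}. They are trained with square losses
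$\mathcal L_s,\mathcal L_t$ on deterministic data $(X_s,y_s)$, $(X_t,y_t)$ of
sizes $P_s,P_t$, at inverse temperatures $\beta_s,\beta_t$. The Gaussian priors
of layer $l$ have fixed precisions $\lambda_{s,l},\lambda_{t,l}$. Rescaling
readouts and features, we take $\lambda_{s,2}=\lambda_{t,2}=1$.

The first layers are coupled by the energy $\frac\gamma2\|w_t-w_s\|^2$.
Completing the square turns the target prior into
$w_t\sim\mathcal N(\gamma w_s/\tilde\lambda,\Id/\tilde\lambda)$, with
$\tilde\lambda=\lambda_{t,1}+\gamma$. The free energy is
\begin{equation}\label{eq:f}
f=\frac1N\,\E_{\text{source posterior}}\log Z_t,\qquad
Z_t=\E\big[e^{-\beta_t\mathcal L_t}\,\big|\,w_s\big].
\end{equation}
We have normalized the target prior. The normalizing term does not involve the
target data and is recorded in Appendix~\ref{app:setting}.

Let $F$ be the $P_s\times N$ matrix of source features. Write the
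$P_t\times N$ matrix of target features as $G+\Xi$, where $G$ is its mean given
$w_s$. Under the prior, the columns of $(F,G,\Xi)$ are i.i.d.\ and centred,
$\Xi$ is uncorrelated with $(F,G)$, and
\begin{equation}\label{eq:cov}
\operatorname{Cov}\begin{pmatrix}F_k\\G_k\end{pmatrix}
=\begin{pmatrix}K_s&K_{st}\\K_{st}^\top&K_{tt}\end{pmatrix},\qquad
\operatorname{Cov}\Xi_k=D:=K_t-K_{tt}.
\end{equation}
These are the four kernels of~\cite{IPRG}. The approximation made there treats
all linear combinations of the features as jointly Gaussian and centred. We
therefore call \emph{Gaussian-equivalent model} the one in which the columns are
centred Gaussian vectors with these covariances, and
\[
\mathcal L_s=\tfrac12\big|y_s-Fv_s/\sqrt N\big|^2,\qquad
Z_t=\E_{v,\Xi}\exp\Big(-\tfrac{\beta_t}2\big|y_t-(G+\Xi)v/\sqrt N\big|^2\Big).
\]
The source posterior is the prior of $(F,G,v_s)$ weighted by
$e^{-\beta_s\mathcal L_s}$. For linear $\sigma$ nothing has been approximated.

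\subsection{Free energy in the proportional limit}

We let $N\to\infty$ with
\begin{equation}\label{eq:H}
P_s+P_t+|y_s|^2+|y_t|^2+\Tr K_s+\Tr K_t\le CN,\qquad K_{tt}\preceq C(\Id+D).
\end{equation}
The second condition holds automatically at any fixed finite $\gamma$
(Appendix~\ref{app:setting}). It also allows frozen features, $D=0$, if
$\|K_t\|$ is bounded. For erf, bounded labels and finite $\gamma$,
\eqref{eq:H} asks only that $P_s,P_t=O(N)$. The inputs and their dimension are
arbitrary.

Write $|x|_M^2=x^\top M^{-1}x$ and
\[
\Sigma_s=\Id/\beta_s+Q_sK_s,\qquad \Delta=\Id/\beta_t+Q_tK_t-Q_{tt}K_{tt}.
\]
With the conjugate parameters eliminated, the source and transfer actions
of~\cite{IPRG} are
\begin{align}
S_s={}&1-Q_s+\log Q_s-\frac1N\Big[\log\det\beta_s\Sigma_s+|y_s|^2_{\Sigma_s}\Big],
\nonumber\\
S={}&1-Q_t+\log(Q_t-Q_{tt})+\frac{Q_{tt}-Q_{st}^2/Q_s}{Q_t-Q_{tt}}\label{eq:S}\\
&-\frac1N\Big[\log\det\beta_t\Delta
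+\Tr\Delta^{-1}\big(Q_{tt}K_{tt}-Q_{st}^2K_{st}^\top\Sigma_s^{-1}K_{st}\big)
+\big|y_t-Q_{st}K_{st}^\top\Sigma_s^{-1}y_s\big|^2_\Delta\Big].\nonumber
\end{align}
The relevant saddle point is selected by
\begin{equation}\label{eq:Phi}
\Phi(Q_s)=\max_{(Q_t,Q_{st}):\ Q_t>Q_{st}^2/Q_s}\ \
\min_{Q_{st}^2/Q_s\le Q_{tt}<Q_t}S .
\end{equation}

\begin{theorem}\label{thm}
Consider the Gaussian-equivalent model under \eqref{eq:H}, with
$\beta_s,\beta_t\in(0,\infty)$ fixed.
\begin{enumerate}
\item[(a)] Under the source posterior, $Q_s=|v_s|^2/N$ has density proportional
to $Q_s^{-1}e^{NS_s/2}$.
\item[(b)] Given $Q_s$, we have $\frac2N\log Z_t-\Phi(Q_s)\to0$ in $L^1$,
uniformly in $Q_s>0$. In particular
\[
f=\tfrac12\,\E\,\Phi(Q_s)+o(1).
\]
\item[(c)] If the source has a single dominant saddle point $Q_s^*$, meaning
that for every $\epsilon>0$
\[
\liminf_N\Big[S_s(Q_s^*)-\sup_{|Q-Q_s^*|>\epsilon}S_s(Q)\Big]>0,
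\qquad Q_s^*\in\arg\max S_s,
\]
then $f=\frac12\Phi(Q_s^*)+o(1)$.
\item[(d)] The extrema in \eqref{eq:Phi} are attained, and every optimizer
solves the saddle-point equations
$\partial_{Q_t}S=\partial_{Q_{st}}S=\partial_{Q_{tt}}S=0$.
\end{enumerate}
\end{theorem}

We outline the proof here and give it in full in the Appendix. The source loss
sees $F$ only through $Fv_s$. If we rotate the hidden layer so that $v_s$ points
along the first axis, source training changes the first column of $G$ and leaves
the others distributed as in the prior. Now fix the norm of the target readout
and its first coordinate, which amounts to fixing $Q_t$ and $Q_{st}$. The
remaining coordinates solve the following problem, in which $\chi$ stands for
$Q_t-Q_{tt}$.

\begin{proposition}\label{prop}
Let the $P\times P$ matrix $T\succeq0$, the vector $b\in\mathbb R^P$ and
$\rho\in[1/C,C]$ be deterministic, possibly depending on $N$, with
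$\|T\|\le C$ and $P+|b|^2\le CN$. Let $A$ have $N$ i.i.d.\ columns
$\mathcal N(0,T/N)$, and let $u$ be uniform on the sphere $|u|^2=N\rho$. Then,
with an error that vanishes in probability,
\[
J_N:=\frac2N\log\E_u\,e^{-|b-Au|^2/2}=\min_{0<\chi\le\rho}\Gamma(\chi)+o(1),
\]
where $\zeta(\chi)=\chi^{-1}-\frac1N\Tr T(\Id+\chi T)^{-1}$ and
\[
\Gamma(\chi)=(\rho-\chi)\zeta(\chi)+\log\frac\chi\rho
-\frac1N\log\det(\Id+\chi T)-\frac1Nb^\top(\Id+\chi T)^{-1}b .
\]
\end{proposition}

This gives the minimum in \eqref{eq:Phi}. Laplace's method in the two fixed
variables gives the maximum.

\section{Consequences and range of validity}

\subsection{Source--target kernel: proportional versus infinite width}

The proof identifies $Q_t$ with $|v|^2/N$ and $Q_{st}$ with $v\cdot v_s/N$. It
also shows that their posterior law concentrates on the near-maximizers in
\eqref{eq:Phi}. At $Q_{st}=0$ we have
$\partial_{Q_{st}}S=\frac2Ny_s^\top\Sigma_s^{-1}K_{st}\Delta^{-1}y_t$. So an
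optimizer can have $Q_{st}=0$ only if this alignment of the two tasks vanishes.

If instead $|y_t|^2+\Tr K_t=o(N)$, as in the infinite-width limit, the bounds
\eqref{eq:bounds} below force $Q_t\to1$ and $Q_{st}/\sqrt{Q_s}\to0$. The
coefficient of the source--target kernel then vanishes, as found
in~\cite{IPRG}.

\subsection{The Gaussian equivalence cannot be dropped}

One hidden unit with a readout of order $\sqrt N$ costs only $e^{-O(N)}$ under
the prior, and it makes the output non-Gaussian. This is the mechanism
of~\cite{TwoFluid}.

\begin{proposition}\label{prop:erf}
Take $\sigma=\operatorname{erf}$, $\gamma=0$, $\beta_t=100$,
$N_0=P_t=\alpha N$, $X_t=\sqrt{N_0}\,\Id$ and all target labels equal to $1$.
If $\lambda_{t,1}$ is small and the integer $\alpha$ is large, the free energy
of the network exceeds that of its Gaussian-equivalent model by a positive
constant for all large $N$.
\end{proposition}

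\begin{proof}
In both models the outputs are i.i.d.\ given $v$. A centred Gaussian output of
variance $\tau$ contributes to $Z_t$ the factor
$x^{-1/2}e^{-\beta_t/(2x)}\le(e\beta_t)^{-1/2}<1/16$, where $x=1+\beta_t\tau$.
So $f\le-\alpha\log16$ in the Gaussian model.

For the network, restrict to $|v_1/\sqrt N-1|\le0.01$ and
$\sum_{k\ge2}v_k^2\le10^{-4}N$. This event has probability at least $e^{-cN}$,
with $c$ an absolute constant. For small $\lambda_{t,1}$, the first activation
exceeds $0.99$ with probability at least $0.4$. Independently, by Chebyshev's
inequality, the other units add at most $0.02$ in absolute value with
probability at least $3/4$. The output is then within $0.04$ of the label, so
each example contributes at least $0.3\,e^{-0.08}>1/4$. Hence
$f\ge-c-\alpha\log4$.
\end{proof}

\section{Discussion and Conclusions}

The transfer action of~\cite{IPRG} is exact for the Gaussian-equivalent model in
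which it was derived, at every load and every positive temperature. Replica
symmetry need not be assumed, and \eqref{eq:Phi} says which solution of the
saddle-point equations to take. For non-linear networks the formula remains an
approximation, which can fail by Proposition~\ref{prop:erf}.

By rescaling rows, Theorem~\ref{thm} also gives the free energy with $O(N)$ test
examples added at any fixed inverse temperature $\beta_\tau>0$. This is the
generating function that \cite{IPRG} differentiates to obtain the test loss. We
do not study the exchange of $N\to\infty$ with that derivative at
$\beta_\tau=0$, nor the extensions to deep and convolutional networks sketched
there.

\begin{thebibliography}{99}
\bibitem{IPRG} A. Ingrosso, R. Pacelli, P. Rotondo, F. Gerace, Statistical
mechanics of transfer learning in fully-connected networks in the proportional
limit, \emph{Phys. Rev. Lett.} 134, 177301 (2025); arXiv:2407.07168.
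\bibitem{FP} S. Franz, G. Parisi, Recipes for metastable states in spin glasses,
\emph{J. Physique I} 5, 1401 (1995).
\bibitem{LS} Q. Li, H. Sompolinsky, Statistical mechanics of deep linear neural
networks: the backpropagating kernel renormalization, \emph{Phys. Rev. X} 11,
031059 (2021).
\bibitem{Pacelli} R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi,
P. Rotondo, A statistical mechanics framework for Bayesian deep neural networks
beyond the infinite-width limit, \emph{Nat. Mach. Intell.} 5, 1497 (2023).
\bibitem{HZ} B. Hanin, A. Zlokapa, Bayesian interpolation with deep linear
networks, \emph{PNAS} 120, e2301345120 (2023).
\bibitem{Bassetti} F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore,
P. Rotondo, Feature learning in finite-width Bayesian deep linear networks with
multiple outputs and convolutional layers, arXiv:2406.03260.
\bibitem{Shan} H. Shan, Q. Li, H. Sompolinsky, Order parameters and phase
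transitions of continual learning in deep neural networks, arXiv:2407.10315.
\bibitem{FT} Y. V. Fyodorov, R. Tublin, Optimization landscape in the simplest
constrained random least-square problem, arXiv:2112.13446.
\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless, R. C. Jones, Spherical model of
a spin-glass, \emph{Phys. Rev. Lett.} 36, 1217 (1976).
\bibitem{GM} A. Guionnet, M. Ma\"ida, A Fourier view on the $R$-transform and
related asymptotics of spherical integrals, \emph{J. Funct. Anal.} 222, 435
(2005).
\bibitem{FW} Z. Fan, Y. Wu, The replica-symmetric free energy for Ising spin
glasses with orthogonally invariant couplings, arXiv:2105.02797,
Proposition~2.7.
\bibitem{MP} V. A. Marchenko, L. A. Pastur, Distribution of eigenvalues for some
sets of random matrices, \emph{Math. USSR Sb.} 1, 457 (1967).
\bibitem{PS} L. Pastur, M. Shcherbina, \emph{Eigenvalue Distribution of Large
Random Matrices}, AMS (2011).
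\bibitem{GH} A. Guionnet, J. Husson, Large deviations for the largest eigenvalue
of Rademacher matrices, \emph{Ann. Probab.} 48, 1436 (2020).
\bibitem{Maillard} A. Maillard, Large deviations of extreme eigenvalues of
generalized sample covariance matrices, arXiv:2008.09496.
\bibitem{HM} J. Husson, B. McKenna, Large deviations for the largest eigenvalue
of generalized sample covariance matrices, arXiv:2302.02847.
\bibitem{TwoFluid} P. Baglioni, A. Corti, M. Gherardi, A. Ingrosso, C. Keup,
R. Pacelli, P. Rotondo, Two-fluid kernel renormalization: condensation of hidden
units in Bayesian neural networks, arXiv:2612.35680.
\end{thebibliography}

\clearpage
\appendix
\noindent\textbf{\huge Appendix}

\section{Setting and notation}\label{app:setting}

Constants $c,C$ may change from line to line and never depend on $N$ or $Q_s$.
Besides Gaussian conditioning and integration by parts, we use three textbook
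facts.
\begin{itemize}
\item Poincar\'e's inequality: $\operatorname{Var}\varphi\le\E|\nabla\varphi|^2$
for a function $\varphi$ of a standard Gaussian vector.
\item A standard Gaussian $P\times N$ matrix has norm at most
$\sqrt P+2\sqrt N$ with probability at least $1-e^{-N/2}$.
\item The envelope theorem: the minimum of a smooth function $\varphi(x,\theta)$
over $\theta$ in a fixed compact set is differentiable in $x$, with gradient
$\nabla_x\varphi$, wherever the minimizer is unique.
\end{itemize}

\paragraph{The second condition in \eqref{eq:H}.}
Two target copies $w,w'$ of one source unit are Gaussian vectors with
correlation $\kappa=\gamma^2/(\gamma^2+\tilde\lambda\lambda_{s,1})<1$. Expand
$\xi\cdot\sigma(X_tw/\sqrt{N_0})$ in Hermite polynomials and let $c_j$ be the
squared norm of its part of degree $j$. Since $\sigma$ is odd, $c_0=0$, and so
$\xi^\top K_{tt}\xi=\sum_j\kappa^jc_j\le\kappa\,\xi^\top K_t\xi$ (Gebelein's
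inequality). Thus $K_{tt}\preceq\frac\kappa{1-\kappa}D$.

\paragraph{Dictionary with \cite{IPRG}.}
The rest of this section is not used in the proof. We follow Appendix~B
of~\cite{IPRG}, where the transfer action is
$\Psi_T-\Psi_\Delta-(\Psi_S+\Psi_{\mathcal L})/N$. The bracket in the definition
\eqref{eq:S} of $S$ is $\Psi_S+\Psi_{\mathcal L}$. Put $\chi=Q_t-Q_{tt}$ and
$d=1+\bar Q_t-\bar Q_{tt}$, and use the source equation $1+\bar Q_s=1/Q_s$. Then
\[
\Psi_T=2\bar Q_{st}Q_{st}+Q_s\bar Q_{st}^2/d+(d-1)Q_t-\log d
+\bar Q_{tt}(\chi-1/d).
\]
Its only stationary point in the conjugate parameters has $d=1/\chi$ and
$\bar Q_{st}=-Q_{st}/(Q_s\chi)$. Its value there is the first line of $S$.

Up to factors of $2\pi$, leaving the target prior unnormalized adds to $2f$
exactly
\[
-N_0\log\tilde\lambda-\log\lambda_{t,2}
-\frac{\lambda_{t,1}\gamma}{\tilde\lambda N}\,\E\|w_s\|^2 .
\]
This is $-\Psi_\Delta$ when $\E\|w_s\|^2$ is given its prior value. The
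difference does not involve the target data or order parameters, and such terms
are discarded in~\cite{IPRG}.

The finite-$n$ action of~\cite{IPRG} can also be read off directly. Given
readouts $v^0=v_s,v^1,\dots,v^n$, the outputs are Gaussian with covariance
$\mathcal K^{ab}=\mathcal Q^{ab}K^{ab}$, where $\mathcal Q^{ab}=v^a\cdot v^b/N$
is a Wishart matrix. So for $N>n$ the prior mean of
$e^{-\beta_s\mathcal L_s}Z_t^n$ is a constant times
$\int_{\mathcal Q\succ0}(\det\mathcal Q)^{-1-n/2}e^{NS_n/2}\,d\mathcal Q$, with
\[
S_n=\Tr(\Id-\mathcal Q)+\log\det\mathcal Q
-\tfrac1N\log\det(\Id+B\mathcal K)-\tfrac1N|y|^2_{B^{-1}+\mathcal K}.
\]
Here $y$ and the diagonal matrix $B$ list the labels and inverse temperatures.
The first two terms are the stationary value of
$\Tr\mathcal Q\bar{\mathcal Q}-\log\det(\Id+\bar{\mathcal Q})$.

\section{Transfer learning in a one-hidden-layer network}

We deduce Theorem~\ref{thm} from Proposition~\ref{prop}, which is proved in
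Appendix~\ref{app:sphere}. Both proofs use the identities
\begin{equation}\label{eq:der}
\Gamma'=(\rho-\chi)\zeta'+\frac1Nb^\top T(\Id+\chi T)^{-2}b,\qquad
\chi^2\zeta'=\frac1N\Tr\big[\chi T(\Id+\chi T)^{-1}\big]^2-1 .
\end{equation}
In particular $\chi^2\zeta'$ is nondecreasing, and strictly increasing if
$T\ne0$.

\subsection{Integrating the source weights}

Given $v_s$, multiply $F$ and $G$ on the right by an orthogonal matrix with
first column $v_s/|v_s|$. This changes neither their prior law nor $Z_t$, and
the source output becomes $\sqrt{Q_s}F_1$. Averaging $e^{-\beta_s\mathcal L_s}$
over $F_1$ and multiplying by the chi-square density of $Q_s$ proves (a).

Given $Q_s$, the posterior conditions on observing
$y_s=\sqrt{Q_s}F_1+\mathcal N(0,\Id/\beta_s)$. Hence $G=(g,G')$, where $G'$ has
$N-1$ i.i.d.\ columns $\mathcal N(0,K_{tt})$ and is independent of
\begin{equation}\label{eq:g}
g\sim\mathcal N(\bar g,V),\qquad
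\bar g=\sqrt{Q_s}\,K_{st}^\top\Sigma_s^{-1}y_s,\qquad
V=K_{tt}-Q_sK_{st}^\top\Sigma_s^{-1}K_{st}.
\end{equation}
Since $0\preceq V\preceq K_{tt}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:gbound}
\bar g\bar g^\top\preceq|y_s|^2_{\Sigma_s}(K_{tt}-V)\preceq CN\,K_{tt}.
\end{equation}
From now on we condition on an arbitrary sequence of values of $Q_s$, so all
limits are uniform in $Q_s$.

\subsection{Integrating the target weights}

Write $v/\sqrt N=(m,\sqrt\rho\,\omega)$ with $\omega$ a uniform unit vector, and
put $Q_t=m^2+\rho$ and $Q_{st}=m\sqrt{Q_s}$. Locally uniformly, the prior
density of $(m,\rho)$ is $e^{NI/2+O(\log N)}$, where
$I=1-m^2-\rho+\log\rho$. The average over
$\Xi v/\sqrt N\sim\mathcal N(0,Q_tD)$ is a Gaussian integral. With
$M=\Id/\beta_t+Q_tD$, it gives
\[
Z_t=\E_{m,\rho}\,e^{NW/2},\qquad
W=-\frac1N\log\det\beta_tM
+\frac2N\log\E_\omega\,e^{-\frac12|y_t-mg-\sqrt\rho\,G'\omega|_M^2}\le0 .
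\]
The average over $\omega$ is that of Proposition~\ref{prop}, in dimension $N-1$,
with
\[
T=M^{-1/2}K_{tt}M^{-1/2},\qquad b=M^{-1/2}(y_t-mg).
\]
Set $\chi=Q_t-Q_{tt}$. The range of $Q_{tt}$ in \eqref{eq:Phi} becomes
$0<\chi\le\rho$, and $\Delta=M^{1/2}(\Id+\chi T)M^{1/2}$. Substituting
$\E|y_t-mg|_\Delta^2=|y_t-m\bar g|^2_\Delta+m^2\Tr\Delta^{-1}V$ and
\eqref{eq:g}, we find the transfer action:
\begin{equation}\label{eq:match}
I-\frac1N\log\det\beta_tM+\E_g\Gamma(\chi)=S .
\end{equation}
Write $\hat S(m,\rho)=\min_{0<\chi\le\rho}S$.

Let $(m,\rho)$ range over a compact rectangle
$\mathcal C\subset\mathbb R\times(0,\infty)$. There $M\succeq c(\Id+D)$, so
$\|T\|\le C$ by \eqref{eq:H}. The Gaussian vector $b$ has bounded covariance,
and $|\E b|^2\le CN$ by \eqref{eq:gbound}. So $|b|^2\le CN$ with probability
tending to one. Also $\frac1Nb^\top(\Id+\chi T)^{-1}b$ has variance $O(1/N)$
and is Lipschitz in $\chi$ on that event, so it is uniformly close to its mean.
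Proposition~\ref{prop}, applied conditionally on $g$, and \eqref{eq:match} now
give, at each $(m,\rho)$,
\begin{equation}\label{eq:point}
I+W-\hat S\to0\quad\text{in probability.}
\end{equation}

This convergence is uniform on $\mathcal C$. Indeed, at fixed
$\theta=\chi/\rho$, the derivatives of $M$ and $\Delta$ in $m$ and $\rho$ lie
between $\pm CM$ and $\pm C\Delta$ respectively. With probability tending to
one, $M^{-1/2}y_t$, $M^{-1/2}g$ and $M^{-1/2}G'$ have norm $O(\sqrt N)$
throughout $\mathcal C$. So $W$ and $\hat S$ are $C$-Lipschitz, and it suffices
to use \eqref{eq:point} on a finite net.

\subsection{Source and target action}

We have
\begin{equation}\label{eq:bounds}
\hat S\le I\le0,\qquad
\hat S(0,1)\ge-\frac{\beta_t}N\big(\Tr K_t+|y_t|^2\big)\ge-C_0 .
\end{equation}
For the first bound take $\chi=\rho$. For the second use
$\log\chi+(1-\chi)/\chi\ge0$, $\Delta^{-1}\preceq\beta_t\Id$ and
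$\log\det\beta_t\Delta\le\Tr(\beta_t\Delta-\Id)$.

Choose $\mathcal C$ so large that its complement has $I<-C_0-1$ and prior mass
below $e^{-N(C_0+1)/2}$. Then $\hat S$ attains its maximum
$\Phi\in[-C_0,0]$ in $\mathcal C$. Since $W\le0$, the complement is negligible,
and Laplace's method gives $\frac2N\log Z_t-\Phi\to0$ in probability. It also
shows that the posterior of $(m,\rho)$ concentrates on
$\{\hat S\ge\Phi-\epsilon\}$ for every $\epsilon>0$. By Jensen's inequality,
\[
0\le-\log Z_t\le\tfrac{\beta_t}2\big(|y_t|^2+\Tr D+\tfrac1N\Tr GG^\top\big).
\]
Here $G$ is Gaussian and $\E\Tr GG^\top=O(N^2)$ by \eqref{eq:gbound}. So
$\frac1N\log Z_t$ is bounded in $L^2$, which proves (b).

For (c), note that $S_s\le1-Q_s+\log Q_s$, that $S_s(1)\ge-C$, and that $S_s$ is
locally Lipschitz uniformly in $N$. Laplace's method in (a) therefore gives
$\log(Q_s/Q_s^*)\to0$ in probability. It remains to see that the bounded
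function $\Phi$ is $C$-Lipschitz in $\log Q_s$. At fixed $(m,\rho,\chi)$, the
action depends on $Q_s$ only through $\bar g$ and $V$. The vector
$Q_s\partial_{Q_s}\bar g$ is $\bar g$ with $y_s$ replaced by the shorter vector
$(\frac12\Id-Q_sK_s\Sigma_s^{-1})y_s$, so it also obeys the bound $CNK_{tt}$ in
\eqref{eq:gbound}. Moreover
$0\preceq-Q_s\partial_{Q_s}V
=\frac{Q_s}{\beta_s}K_{st}^\top\Sigma_s^{-2}K_{st}\preceq K_{tt}$.
Hence $|Q_s\partial_{Q_s}S|\le C$ on $\mathcal C$, and (c) follows.

\subsection{Saddle-point equations}

By \eqref{eq:der} and \eqref{eq:match}, $\chi^2\partial_\chi S$ is the sum of
$(\rho-\chi)\chi^2\zeta'$ and a nonnegative nondecreasing function that vanishes
at $0$. The first term increases strictly from $-\rho$ to its first zero, and is
positive between that zero and $\rho$. So $S$ has a unique minimizer in
$(0,\rho]$, and $\partial_\chi S=0$ there, even if it is the endpoint. Apply the
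envelope theorem in $\theta=\chi/\rho\in(0,1]$. Small $\theta$ can be excluded
because $\log\theta+1/\theta\to\infty$. At a maximizer of $\hat S$, the
derivatives of $S$ in $m$ and $\rho$ then vanish too. Since $(m,\rho,\theta)$
are smooth coordinates for $(Q_t,Q_{st},Q_{tt})$, this proves (d). \qed

\section{Regression on a sphere}\label{app:sphere}

We prove Proposition~\ref{prop}. Both $J_N$ and $\min\Gamma$ depend on
$(\rho,T)$ only through $\rho T$, so we may assume that $\rho$ is fixed. Put
$H=A^\top A$ and, for $z>-\lambda_{\min}(H)$,
\[
s_N=\tfrac1N\Tr(z+H)^{-1},\qquad R=\Id-A(z+H)^{-1}A^\top,\qquad
\text{so that}\quad\tfrac1N\Tr(\Id-R)=1-zs_N .
\]
Replacing the spherical constraint by a ridge $z$ gives a Gaussian integral:
\begin{align}
L_N(z)&:=\frac2N\log\int\frac{du}{(2\pi e\rho)^{N/2}}\,
e^{-\frac12|b-Au|^2-\frac z2(|u|^2-N\rho)}\label{eq:L}\\
&\phantom{:}=z\rho-1-\log\rho-\tfrac1N\log\det(z+H)-\tfrac1Nb^\top Rb .\nonumber
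\end{align}
We compute $L_N$ for $z>0$, continue the result to negative $z$, and show that
$J_N$ is asymptotically its infimum.

\subsection{Positive ridge}

Fix $z>0$. Then $R=(\Id+AA^\top/z)^{-1}$, so $0\preceq R\preceq\Id$ and
$AA^\top R=z(\Id-R)$. Integration by parts in a column $a$ of $A$ gives
\[
\E[aa^\top R]=\frac TN\,\E\Big[R-\frac1z(a^\top Ra)R-\frac1zRaa^\top R\Big].
\]
Summing over the columns and dividing by $z$,
\[
\Id=\E[(\Id+s_NT)R]-\frac1{zN}\,T\,\E[R(\Id-R)] .
\]
For a unit vector $x$, the gradient of $x^\top Rx$ in $A$ is
$-\frac2zRxx^\top RA$, whose Euclidean norm is at most $2/\sqrt z$. By
Poincar\'e's inequality $x^\top Rx$ has variance $O(1/N)$. So does $s_N$, by the
trace identity above. We may thus replace $s_N$ by its mean in the last display,
solve for $\E R$, and conclude that
\begin{equation}\label{eq:DE}
\sup_{|x|=1}\E\,\big|x^\top\big(R-(\Id+s_NT)^{-1}\big)x\big|=O(N^{-1/2}).
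\end{equation}

\subsection{Continuation to negative ridge}

It suffices to find, inside any subsequence, a further one along which the claim
holds almost surely. Choose it so that the spectral measures of $T$ converge,
both with weights $1/N$ and with weights $(b\cdot e_i)^2/N$, where $e_i$ are the
eigenvectors. Then $\zeta$, $\Gamma$ and $\min\Gamma$ converge. From now on
$\zeta$ and $\Gamma$ denote the limits, which are analytic on $(0,\infty)$ and
satisfy the limit of \eqref{eq:der}. A superscript $r$ will mean that $(\rho,b)$
is replaced by $(r,0)$. After thinning the subsequence, almost surely:
\begin{enumerate}
\item[(i)] $\|A\|$ stays bounded;
\item[(ii)] for all rational $z>0$, the matrix $E=R-(\Id+s_NT)^{-1}$ has
$\Tr E=o(N)$ and $b^\top Eb=o(N)$;
\item[(iii)] for all rational $r>0$, $\limsup J_N^r\le\Gamma^r(r)$.
\end{enumerate}
Item (ii) follows from \eqref{eq:DE}. Item (iii) is the annealed bound. If
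$|u|^2=Nr$, then $Au\sim\mathcal N(0,rT)$, so
$\E\,e^{NJ^r_N/2}=\det(\Id+rT)^{-1/2}$. Now use Markov's inequality and the
Borel--Cantelli lemma.

Fix such a realization. The proposed limit no longer depends on the subsequence,
so we may extract once more. We may thus assume that $\lambda_{\min}(H)\to h$
and that the spectral measures of $H$ converge, both with weights $1/N$ and with
the weights given by $A^\top b$. Then $s_N$, $\frac1Nb^\top Rb$ and
$\frac1N\log\det(z+H)$ converge locally uniformly on $(-h,\infty)$ to analytic
functions $s$, $q$ and $\ell$. We have $s'<0$, and $s$ maps $(-h,\infty)$ onto
an interval $(0,\chi_*)$ with $\chi_*\le\infty$. We claim that for all $z>-h$,
\begin{gather*}
z=\zeta(s),\qquad q=\lim\tfrac1Nb^\top(\Id+sT)^{-1}b,\\
\ell=zs-1-\log s+\lim\tfrac1N\log\det(\Id+sT).
\end{gather*}
The first two identities hold for rational $z>0$ by (ii) and the trace identity,
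and hence everywhere by analyticity. In the third, both sides have derivative
$s$ and equal $\log z+o(1)$ as $z\to\infty$. Substituting in \eqref{eq:L},
\begin{equation}\label{eq:LG}
L_N(z)\to\Gamma(s(z))\quad\text{locally uniformly on }(-h,\infty).
\end{equation}

\subsection{Restoring the constraint}

We show that
\begin{equation}\label{eq:J}
J_N\to\inf_{0<\chi<\chi_*}\Gamma(\chi).
\end{equation}
Let $\pi_z$ be the Gaussian law proportional to the integrand of \eqref{eq:L}.
For small $\epsilon>0$, let $U$ be the shell
$\big||u|^2/N-\rho\big|\le\epsilon$. For large $N$ its volume is
$(2\pi e\rho)^{N/2}e^{O(\epsilon N)}$. By (i), for bounded $z$ the exponent in
\eqref{eq:L} varies by $O(\epsilon N)$ along each radial segment of $U$. Hence
\begin{equation}\label{eq:shell}
J_N=L_N(z)+\tfrac2N\log\pi_z(U)+O(\epsilon).
\end{equation}
Since $\pi_z(U)\le1$, \eqref{eq:LG} gives the upper bound in \eqref{eq:J}.

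For the lower bound, note that
$\E_{\pi_z}|u|^2/N=s_N+\frac1N|(z+H)^{-1}A^\top b|^2$ diverges as
$z\downarrow-\lambda_{\min}(H)$ and is $O(1/z)$ for large $z$. So it equals
$\rho$ at some bounded $z_N$. We claim that $\pi_{z_N}(U)\ge c(\epsilon)>0$.

In an eigenbasis of $H$, the coordinates $Y_i$ of $u/\sqrt N$ are independent
Gaussians with $\sum_i\E Y_i^2=\rho$ and
$\operatorname{Var}(Y_i^2)\le4\operatorname{Var}(Y_i)\,\E Y_i^2$. Put
$\delta=\epsilon^2/(32\rho)$. By Chebyshev's inequality, the sum of $Y_i^2$ over
the coordinates of variance at most $\delta$ is within $\epsilon/2$ of its mean
with probability at least $1/2$. There are at most $\rho/\delta$ other
coordinates, and their means and variances lie in the compact set
$[-\sqrt\rho,\sqrt\rho]\times[\delta,\rho]$. Each of them therefore satisfies
$|Y_i^2-\E Y_i^2|\le\epsilon\delta/(2\rho)$ with probability bounded below.
Independence proves the claim.

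Finally $L_N'=\rho-\E_{\pi_z}|u|^2/N\le\rho$, so \eqref{eq:shell} at $z_N$ gives
$J_N\ge L_N(z_N+\epsilon)-O(\epsilon)$. For large $N$ the points $z_N+\epsilon$
stay in a compact subset of $(-h,\infty)$. So \eqref{eq:LG} completes the proof
of \eqref{eq:J}.

\subsection{Locating the edge}

It remains to replace $\chi_*$ by $\rho$ in \eqref{eq:J}. Since $\zeta(s(z))=z$
and $s'<0$, we have $\zeta'<0$ on $(0,\chi_*)$. We claim that $\zeta'\ge0$ on
$[\chi_*,\infty)$.

If not, then $\zeta'<0$ on $(0,r]$ for some rational $r>\chi_*$, because
$\chi^2\zeta'$ is continuous and nondecreasing. By \eqref{eq:der}, $\Gamma^r$
then decreases strictly on $(0,r]$. The number $\chi_*$ does not depend on
$(\rho,b)$, so \eqref{eq:J} applied to $(r,0)$ gives
\[
\lim J_N^r=\Gamma^r(\chi_*)>\Gamma^r(r).
\]
This contradicts the annealed bound (iii).

Thus $(\rho-\chi)\zeta'\ge0$ for all $\chi$ between $\rho$ and $\chi_*$,
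whichever is larger. By \eqref{eq:der}, $\Gamma$ is nondecreasing there. Its
infima over $(0,\chi_*)$ and over $(0,\rho]$ therefore coincide, and
\eqref{eq:J} proves Proposition~\ref{prop}. \qed

\end{document}
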